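# On the number of jumps of modified subgradient extragradient methods for monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far the strong convergence theorems of Tan, Li and Qin for Mann-type modified subgradient extragradient methods can be made quantitative. No rate of convergence in norm holds uniformly over problems, so we count the $\varepsilon$-jumps of the iterates. We consider monotone $L$-Lipschitz problems in real Hilbert spaces, with the starting points and a solution in the unit ball. The parameter sequences have the form used in their experiments, with anchoring weights $\theta/(n+1)$, $0<\theta\le1$. For the self-adaptive step size, the worst-case number of jumps has exact order $\varepsilon^{-\max\{2,1/\theta\}}$, and the quadratic variation of the iterates is uniformly bounded if and only if $\theta>1/2$. For the Armijo step size and any fixed, sufficiently large $L$, the number of jumps of size $1/2$ has no uniform bound, even in $\mathbb R^3$.

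## 1 Introduction and preliminaries

This paper determines how much the iterates of some strongly convergent extragradient methods can oscillate before they settle. Given a closed convex subset $C$ of a real Hilbert space $\mathcal H$ and an operator $M:\mathcal H\to\mathcal H$, the problem is to

$$\text{find } p\in C \text{ with } \langle Mp,y-p\rangle\ge0\quad\text{for all } y\in C. \tag{VIP}$$

Tan et al. (2021) proposed four algorithms for (VIP). Each combines inertia, the subgradient extragradient step of Censor et al. (2011) with two different step sizes, and a Mann-type step. The last of these pulls the iterate towards the origin with a weight $\tau_n$, as in Halpern (1967). Two of the algorithms use the self-adaptive step size of Liu and Yang (2020), and two use the Armijo search of Cai et al. (2021). All four have the same guarantee: for pseudomonotone $M$, under continuity assumptions, the iterates converge in norm to the solution of least norm.

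This guarantee cannot be given a uniform rate, because multiplying $M$ by a small number postpones all progress. One can still ask how *often* the iterates move by a given amount. Call a finite family of indices $n_1<n_1'\le n_2<n_2'\le\dots\le n_m<n_m'$ a *chain*. For a sequence $x=\{x_n\}$, define:

- the *number of $\varepsilon$-jumps* $J_\varepsilon(x)$, the supremum of $m$ over chains with $\|x_{n_i'}-x_{n_i}\|\ge\varepsilon$ for all $i$;
- the *quadratic variation* $\mathrm{QV}(x)$, the supremum of $\sum_i\|x_{n_i'}-x_{n_i}\|^2$ over all chains.

Clearly $J_\varepsilon\le\varepsilon^{-2}\mathrm{QV}$. A sequence converges in norm exactly when every $J_\varepsilon$ is finite, so a bound on $J_\varepsilon$ is a quantitative form of strong convergence.

Such bounds are known for linear maps. Halpern's iteration with weights $1/(n+1)$ then produces ergodic averages. Jones et al. (1996) bounded their quadratic variation by spectral methods, and Avigad and Rute (2015) obtained jump bounds in uniformly convex spaces. For nonlinear nonexpansive maps, Kohlenbach (2011) obtained rates of metastability, which are weaker than jump bounds (see Kohlenbach and Safarik 2014).

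For anchored extragradient methods, the quantitative theory has concentrated on the residual (Yoon and Ryu 2021; Boţ and Chenchene 2024; Chen 2026). Even steps of length $O(1/n)$ need not be summable, so these estimates do not by themselves bound $J_\varepsilon$. Without anchoring, Shen and Kılınç-Karzan (2026) proved the same residual rate for self-adaptive and for backtracking step sizes. We know of no earlier sharp jump bound for a nonlinear Halpern-type iteration.

Our results concern monotone Lipschitz problems with normalized data and $\tau_n=\theta/(n+1)$. The precise assumptions are Conditions (C1)–(C3) below.

1. With the self-adaptive step size, $J_\varepsilon=O(\varepsilon^{-\max\{2,1/\theta\}})$, and $\mathrm{QV}=O(1)$ if $\theta>1/2$. The constants depend only on the Lipschitz constant and the parameters (Theorem 2.1).
2. With the Armijo step size and a fixed, sufficiently large Lipschitz constant, $J_{1/2}$ is unbounded over problems in $\mathbb R^3$ (Theorem 2.2).
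3. The exponent and the threshold $1/2$ in the first result are optimal (Theorem 3.1).

We write $P_C$ for the projection onto $C$, $N_C$ for the normal cone, and $\operatorname{Var}$ for total variation. We will often use the identity

$$2\langle ax-by,x-y\rangle=(a+b)\|x-y\|^2+(a-b)(\|x\|^2-\|y\|^2). \tag{1.1}$$

The following standard facts are also needed.

**Lemma 1.1** (see Brézis 1973, Chapters II and III) *If $M:\mathcal H\to\mathcal H$ is monotone and Lipschitz and $C$ is nonempty, closed and convex, then $M+N_C$ is maximal monotone. If $A$ is maximal monotone, then $0\in Az+az$ has a unique solution for each $a>0$. If also $p\in\operatorname{dom}A$ and $\alpha:[1,\infty)\to[0,\infty)$ has locally bounded variation, then there is a locally Lipschitz $X$ with $X(1)=p$ and $-X'-\alpha X\in AX$ almost everywhere.*

## 2 Main results

We work under the following conditions.

(C1) $C$ is nonempty, closed and convex, and $M$ is monotone and $L$-Lipschitz on $\mathcal H$.

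(C2) (VIP) has a solution $p$ with $\|p\|\le1$, and $\|x_0\|,\|x_1\|\le1$.

(C3) $\mu\in(0,1)$, $\beta\in(0,2/(1+\mu))$, $\theta,\sigma\in(0,1]$, $\phi,\kappa\ge0$, and

$$\tau_n=\frac{\theta}{n+1},\qquad \sigma_n=\sigma(1-\tau_n),\qquad \epsilon_n=\frac{\kappa}{(n+1)^2}.$$

The bounds in (C2) can always be arranged by rescaling the space. All experiments of Tan et al. (2021) use sequences of this form, with $\theta=1$ or $\theta=10^{-4}$. Their iteration is

$$\begin{cases}
u_n=x_n+\phi_n(x_n-x_{n-1}),\\
v_n=P_C(u_n-\lambda_nMu_n),\\
q_n=P_{T_n}(u_n-\beta\lambda_nMv_n),\quad T_n=\{y:\langle u_n-\lambda_nMu_n-v_n,y-v_n\rangle\le0\},\\
x_{n+1}=(1-\tau_n-\sigma_n)u_n+\sigma_nq_n,
\end{cases}$$

where $\phi_n$ is the largest number in $[0,\phi]$ for which $\|u_n-x_n\|\le\epsilon_n$. There are two choices of step size.

**Algorithm S** (self-adaptive). Fix $\lambda_1>0$ and a summable sequence $\xi_n\ge0$. Set

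$$\lambda_{n+1}=\min\left\{\frac{\mu(\|u_n-v_n\|^2+\|q_n-v_n\|^2)}{2\langle Mu_n-Mv_n,q_n-v_n\rangle},\ \lambda_n+\xi_n\right\}, \tag{2.1}$$

reading the quotient as $+\infty$ when its denominator is not positive.

**Algorithm A** (Armijo). Fix $\delta>0$ and $\ell\in(0,1)$. Let $\lambda_n$ be the first of $\delta,\delta\ell,\delta\ell^2,\dots$ for which the resulting $v_n,q_n$ satisfy

$$\lambda_n\langle Mu_n-Mv_n,q_n-v_n\rangle\le\tfrac\mu2(\|u_n-v_n\|^2+\|q_n-v_n\|^2). \tag{2.2}$$

These are Algorithms 2.1 and 2.2 of Tan et al. (2021). Their Algorithms 2.3 and 2.4, with parameters $(\beta,\mu,\lambda_1,\xi_n,\delta)$, are Algorithms S and A with parameters $(1/\beta,\beta\mu,\beta\lambda_1,\beta\xi_n,\beta\delta)$, which lie in the range of (C3). Our results therefore cover all four.

We omit the test that stops at an exact solution. It can only shorten the sequence, and in our examples it is not triggered before the jumps that we count.

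### 2.1 The self-adaptive step size

Throughout this subsection, (C1)–(C3) hold and the iterates come from Algorithm S. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$ and the parameters. We first estimate the increments of a continuous trajectory, and then show that the iterates follow it.

Put $\lambda_*=\min\{\lambda_1,\mu/L\}$, $\lambda^*=\lambda_1+\sum_n\xi_n$, and

$$A=\sigma\beta\lambda_*(M+N_C),\quad \gamma_n=\lambda_n/\lambda_*,\quad d_n=u_n-v_n,\quad g_n=\sigma(u_n-q_n).$$

Then $0\in Ap$ and

$$x_{n+1}=(1-\tau_n)(u_n-g_n). \tag{2.3}$$

The first lemma recasts the basic estimate of Tan et al. (2021) in the relative error form of Solodov and Svaiter (1999).

**Lemma 2.1** *The following statements hold.*

(i) $1\le\gamma_n\lesssim1$ *and* $\sum_n|\gamma_{n+1}-\gamma_n|\lesssim1$.

(ii) $g_n\in\gamma_nAv_n$ *and* $\|g_n\|\lesssim\|d_n\|$.

(iii) *For a constant $c>0$, we have $2\langle g_n,d_n\rangle-\|g_n\|^2\ge2c\|d_n\|^2$ outside a set $\mathcal B$ of $O(1)$ indices.*

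(iv) $\|x_n\|+\|u_n\|+\|v_n\|\lesssim1$ *and* $\|x_{n+1}-x_n\|+\|d_{n+1}\|\lesssim\|d_n\|+1/n$.

*Proof* The quotient in (2.1) is at least $\mu/L$, and the increases of $\lambda_n$ sum to at most $\sum\xi_n$. This gives (i).

The vector $\mathbf n=d_n-\lambda_nMu_n$ belongs to $N_C(v_n)$, and $u_n-\beta\lambda_nMv_n-q_n$ is a nonnegative multiple of it. Hence $g_n\in\gamma_nAv_n$. Let $f=q_n-v_n$. Since $v_n\in T_n$ and $\langle\mathbf n,f\rangle\le0$,

$$\|f\|^2\le\langle d_n-\beta\lambda_nMv_n,f\rangle\le(1-\beta)\langle d_n,f\rangle+\beta\lambda_n\langle Mu_n-Mv_n,f\rangle. \tag{2.4}$$

Thus $\|f\|\lesssim\|d_n\|$, and (ii) follows from $g_n=\sigma(d_n-f)$.

By (C3) we can fix $\chi$ with $|1-\beta|+\beta\mu<\chi<1$. Let $\mathcal B$ be the set of $n$ with $|1-\beta|+\beta\mu\lambda_n/\lambda_{n+1}>\chi$. At each such index the step size drops by at least a fixed amount, so $|\mathcal B|\lesssim1$ by (i). For $n\notin\mathcal B$, (2.1) and (2.4) give $2\|f\|^2\le\chi(\|d_n\|^2+\|f\|^2)$. Therefore

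$$2\langle g_n,d_n\rangle-\|g_n\|^2\ge\sigma(\|d_n\|^2-\|f\|^2)\ge\sigma(1-\chi)\|d_n\|^2,$$

which is (iii).

If $y\in C$ and $\mathbf m\in N_C(y)$, then $y=P_C(y+\lambda_n\mathbf m)$, so

$$\|d_n\|\le(2+\lambda^*L)\|u_n-y\|+\lambda^*\|My+\mathbf m\|. \tag{2.5}$$

Taking $y=p$ gives $\|u_n-g_n-p\|\lesssim\|u_n-p\|$. For $n\notin\mathcal B$ this holds with constant $1$, by (iii) and $\langle g_n,v_n-p\rangle\ge0$. By (2.3), the quantity $\max\{1,\|x_n-p\|\}$ thus grows by at most $\epsilon_n$ outside $\mathcal B$, and by a bounded factor on $\mathcal B$. So the sequences are bounded. The rest of (iv) follows from (2.3) and from (2.5) at index $n+1$ with $y=v_n$, using (ii). □

We now let the $n$th iteration last for time $\gamma_n$. Set $t_1=1$ and $t_{n+1}=t_n+\gamma_n$, so that $t_n\asymp n$. For $t_n\le t<t_{n+1}$ define

$$\alpha(t)=\frac{\theta}{t+c_n},\qquad c_n=n\gamma_n-t_n,\qquad \rho(t)=\alpha(t)-\frac\theta t.$$

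On this interval $t+c_n\asymp n$ and $|\rho'|\lesssim|c_n|/n^3$. The jump of $\rho$ at $t_{n+1}$ has size at most $|\gamma_{n+1}-\gamma_n|/n$. Since $c_{n+1}-c_n=(n+1)(\gamma_{n+1}-\gamma_n)$, Lemma 2.1(i) gives $\sum|c_n|/n^2\lesssim1$. Hence $\int_1^\infty t\,|d\rho|\lesssim1$. As $\rho(t)\to0$, the numbers $r_k=2^k\operatorname{Var}(\rho;[2^k,\infty))$ satisfy

$$\sum_{k\ge0}r_k\lesssim1,\qquad |\rho(t)|\le2^{-k}r_k\quad(t\ge2^k). \tag{2.6}$$

Let $X$ be the trajectory of Lemma 1.1 for these $A$, $p$ and $\alpha$. Monotonicity gives $\frac{d}{dt}\|X-p\|^2\le-2\alpha\langle X,X-p\rangle$, so $\|X-p\|\le1$ and $\|X\|\le2$.

For $t>0$, let $z(t)$ solve $0\in Az+(\theta/t)z$, and put $\zeta(t)=\|z(t)\|^2$. Monotonicity and (1.1) give the classical estimates

$$\|z(t)\|\le1,\qquad \|z(t)-z(s)\|^2\le\frac{t-s}{t+s}\big(\zeta(t)-\zeta(s)\big)\quad(s<t). \tag{2.7}$$

In particular, $\zeta$ is nondecreasing and $z$ is locally Lipschitz. Write $I_k=[2^k,2^{k+1}]$ and

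$$\Delta_k=\zeta(2^{k+3})-\zeta(2^{k-1}),\qquad b_k=r_k+\Delta_k+\max_{I_k\cup I_{k+1}}\|X-z\|^2.$$

**Lemma 2.2** $\sum_{k\ge0}b_k\lesssim1$.

*Proof* We have $\sum\Delta_k\le4$. By (2.7) and the Cauchy–Schwarz inequality, the length of $z$ on $I_k$ is at most $\sqrt{\Delta_k}$. Monotonicity gives, almost everywhere,

$$\frac d{dt}\|X-z\|\le-\frac\theta t\|X-z\|+2|\rho|+\|z'\|.$$

Consequently,

$$\max_{I_k}\|X-z\|\lesssim2^{-\theta k}+\sum_{i=0}^k2^{-\theta(k-i)}\big(r_i+\sqrt{\Delta_i}\big).$$

By Young's convolution inequality, the right side has $\ell^2$ norm $O(1)$. □

On $I_k$, the definition of $b_k$ only gives $\|X\|^2-\zeta=O(\sqrt{b_k})$, and $\sqrt{b_k}$ need not be summable. The next lemma gains an order on average, by comparing $X$ with both an earlier and a later point of $z$.

**Lemma 2.3** *For $t\in I_k$ and $0<h\le2^k$,*

$$\left|\int_t^{t+h}\big(\|X(s)\|^2-\zeta(2^k)\big)\,ds\right|\lesssim2^k\sqrt{b_k}\,\|X(t+h)-X(t)\|+hb_k.$$

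*Proof* Let $a\in\{2^{k-1},2^{k+3}\}$ and $U(s)=\|X(s)-z(a)\|^2$. On $I_k\cup I_{k+1}$ we have $U\le2b_k$. By monotonicity and (1.1),

$$U'\le-\theta\Big(\frac1s-\frac1a\Big)\big(\|X\|^2-\zeta(a)\big)+12|\rho|.$$

On the same set, $\psi(s)=|\theta(1/s-1/a)|^{-1}$ satisfies $\psi\lesssim2^k$ and $|\psi'|\lesssim1$. Using (2.6) and $|\zeta(a)-\zeta(2^k)|\le b_k$, we obtain

$$\pm\big(\|X\|^2-\zeta(2^k)\big)\le-\psi U'+O(b_k),$$

with the plus sign for $a=2^{k+3}$ and the minus sign for $a=2^{k-1}$. In both cases,

$$-\int_t^{t+h}\psi U'=\psi(t)\big(U(t)-U(t+h)\big)+\int_t^{t+h}\psi'(s)\big(U(s)-U(t+h)\big)\,ds.$$

The last integral is $O(hb_k)$, and $|U(t)-U(t+h)|\le2\sqrt{2b_k}\,\|X(t+h)-X(t)\|$. □

From now on, $\vartheta=\min\{\theta,3/4\}$.

**Lemma 2.4** *There are numbers $w_j\ge0$ with $\sum_{j\ge0}w_j^2\lesssim1$ such that*

$$\|X(t+h)-X(t)\|\le w_j\,(2^j/t)^{\vartheta}\qquad\text{whenever }0<h\le2^j\le t.$$

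*Proof* Let a subscript $h$ denote evaluation at $s+h$. Put $D=\|X_h-X\|^2$ and $F=\|X_h\|^2-\|X\|^2$, so that $|F|\le4\sqrt D$. Monotonicity and (1.1) give

$$D'\le-(\alpha+\alpha_h)D+(\alpha-\alpha_h)F.$$

For $s\ge2^j$, the function $G(s)=\exp\big(\frac\vartheta\theta\int_{2^j}^s(\alpha+\alpha_h)\big)$ is increasing, and $G(s)\asymp(s/2^j)^{2\vartheta}$ by (2.6). We have

$$(GD)'\le G\,\frac{\theta h}{s(s+h)}\,F+4G|\rho-\rho_h|\sqrt D. \tag{2.8}$$

Let $S^2$ be the maximum of $GD$ on $[2^j,t]$, attained at $t^*$. For $k\ge j$, we integrate (2.8) over $I_k\cap[2^j,t^*]$. Put $\Gamma_k=2^{\vartheta(k-j)}$ and $y_k=2^{j-k}\Gamma_k\sqrt{b_k}$. On this interval $G\asymp\Gamma_k^2$ and $\sqrt D\lesssim S/\Gamma_k$.

The coefficient of $F$ in (2.8) is a product of two positive monotone functions. Its supremum and its variation are therefore $O(\Gamma_k^22^{j}4^{-k})$. Moreover, $F$ is the derivative of the integral in Lemma 2.3. Integrating by parts, we find that the first term contributes at most a constant times

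$$\Gamma_k^22^j4^{-k}\big(2^k\sqrt{b_k}\,S/\Gamma_k+2^jb_k\big)=y_kS+y_k^2.$$

Since $\int_{I_k}|\rho-\rho_h|\le h2^{-k}r_k$ and $r_k\le b_k\lesssim\sqrt{b_k}$, the second term contributes $O(y_kS)$. Finally, $D(2^j)\le8b_j=8y_j^2$. Hence $S^2\lesssim S\sum y_k+\sum y_k^2$, which yields

$$S\lesssim\sum_{k\ge j}2^{-(k-j)/4}\sqrt{b_k}.$$

By Lemma 2.2 and Young's inequality, the right side has $\ell^2$ norm $O(1)$ as a sequence in $j$. □

To return to the iterates, we compare them with a whole family of time shifts of $X$. This is a form of the doubling of variables used in nonlinear semigroup theory (compare Kobayashi 1975).

**Lemma 2.5** *For all $N\ge1$,*

$$\|x_N-X(t_N)\|^2+\sum_{n\ge N}\|x_{n+1}-x_n\|^2\lesssim N^{-\vartheta}.$$

*Proof* Fix an integer $h\ge2$, and put $a_n=(h/n)^\vartheta$ and $e_n=a_n/h$. We consider $n\ge h$, so that $e_n\ge1/n$. By Lemma 2.4 and the boundedness of $X$, the oscillation of $X$ on $[t_n,t_{n+1}+h]$ is $O(a_n)$.

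Suppose that a map $\Lambda$ is $K$-Lipschitz on the ball of radius $2$. Differentiation in $t$ shows that

$$t\mapsto\frac1h\int_t^{t+h}\Lambda(X(s))\,ds\quad\text{varies by }O(Ke_n)\text{ on }[t_n,t_{n+1}]. \tag{2.9}$$

Define

$$m_n=\frac1h\int_{t_n}^{t_n+h}X,\qquad V_n=\frac1h\int_{t_n}^{t_n+h}\|X-m_n\|^2,\qquad E_n=\|u_n-m_n\|^2+V_n.$$

By (2.9), $\|m_{n+1}-m_n\|\lesssim e_n$.

Let $\omega_n$ be the supremum of $|\gamma_n\alpha-\tau_n|$ on $[t_n,t_{n+1}+h]$. Each point lies in $O(h)$ of these intervals. Also, $\gamma_n\alpha(t_n)=\theta/n$ and $\operatorname{Var}(\alpha;[t,\infty))\lesssim1/t$. It follows that $\omega_n\lesssim1/n$ and $\sum_{i\ge n}\omega_i\lesssim h/n$. Summing over dyadic blocks and using $\vartheta<1$ gives

$$\sum_{n\ge h}\omega_n/a_n\lesssim1. \tag{2.10}$$

Write $R_n=e_n\|d_n\|+e_n^2+\omega_n(\sqrt{E_n}+a_n)$. On $[t_n,t_{n+1}+h]$ we have $\|v_n-X\|\lesssim\|d_n\|+\sqrt{E_n}+a_n$. Since $g_n\in\gamma_nAv_n$, monotonicity gives there

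$$\gamma_n\frac d{ds}\|X-v_n\|^2\le2\langle g_n+\tau_nX,v_n-X\rangle+O(R_n).$$

Average this over $s\in[t,t+h]$, and then over $t\in[t_n,t_{n+1}]$. On the right, (2.9) with $K=O(\|d_n\|+1/n)$ allows us to take $t=t_{n+1}$. We obtain

$$\begin{aligned}
&\|m_{n+1}-v_n\|^2+V_{n+1}-\|m_n-v_n\|^2-V_n\\
&\qquad\le2\langle g_n+\tau_nm_{n+1},v_n-m_{n+1}\rangle-2\tau_nV_{n+1}+O(R_n).
\end{aligned}$$

With $\hat g_n=g_n+(1+\tau_n)m_{n+1}-m_n=g_n+O(e_n)$, this implies

$$(1+2\tau_n)V_{n+1}\le V_n+2\langle\hat g_n,v_n-m_n\rangle+O(R_n). \tag{2.11}$$

On the other hand, (2.3) gives $(1+\tau_n)(u_{n+1}-m_{n+1})=u_n-m_n-\hat g_n+O(n^{-2})$. Taking squared norms and adding (2.11), we get

$$(1+2\tau_n)E_{n+1}\le E_n-2\langle g_n,d_n\rangle+\|g_n\|^2+O(R_n).$$

We apply Lemma 2.1(ii) and (iii) and absorb the term $e_n\|d_n\|$:

$$(1+2\tau_n)E_{n+1}+c\|d_n\|^2\le E_n+O\big(e_n^2+\omega_n(\sqrt{E_n}+a_n)+\mathbf 1_{\mathcal B}(n)\|d_n\|^2\big).$$

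Set $\Theta_n=c\|d_{n-1}\|^2/a_{n-1}^2$ and $Z_n=1+E_n/a_n^2+\Theta_n$. Lemma 2.1(iv) gives $E_n\lesssim1$ and $\|d_n\|^2/a_n^2\lesssim Z_n$. Since $\vartheta\le\theta$, we also have $a_n^2/a_{n+1}^2\le1+2\tau_n+O(n^{-2})$. Division by $a_n^2$ therefore yields

$$Z_{n+1}+\Theta_n\le\Big(1+O\big(h^{-2}+\omega_n/a_n+\mathbf 1_{\mathcal B}(n)\big)\Big)Z_n.$$

By (2.10), the product of these factors over $h\le n\le4h^2$ is $O(1)$. As $Z_h\lesssim1$, both $\max Z_n$ and $\sum\Theta_n$ over this range are $O(1)$.

Given $N\ge2$, choose $h=\lceil\sqrt N\rceil$. Then $a_n^2\asymp N^{-\vartheta}$ for $N\le n\le2N$, so

$$E_N+\sum_{n=N}^{2N}\|d_n\|^2\lesssim N^{-\vartheta}.$$

The lemma follows from $\|m_N-X(t_N)\|\lesssim a_N$, Lemma 2.1(iv), and summation over dyadic blocks. □

We can now prove the upper bound. The division into long and short increments is the usual one in ergodic theory (Jones et al. 1998).

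**Theorem 2.1** *Under (C1)–(C3), the iterates of Algorithm S satisfy*

$$J_\varepsilon(x)\le K\varepsilon^{-\max\{2,1/\theta\}}\qquad(0<\varepsilon\le1).$$

*If $\theta>1/2$, then also $\mathrm{QV}(x)\le K$. The constant $K$ depends only on $L$ and the parameters.*

*Proof* Fix a chain, and first consider the increments of $X$ over its intervals $[t_n,t_{n'}]=[s,s+h]$. Here $h\ge1$. Give such an interval the class $j\ge0$ with $2^{j-1}<h\le2^j$. Call it *short* if $2^j\le s$, and *long* otherwise.

A long interval has $s+h>3s/2$, so each $I_k$ contains at most four endpoints of long intervals. By (2.7), the squared increments of $z$ sum to at most $1$. By Lemma 2.2, the squared increments of $X$ over long intervals therefore sum to $O(1)$.

The $l$th short interval of class $j$ starts at some $s\ge l\,2^{j-1}$. By Lemma 2.4, its increment is at most

$$2w_j\,l^{-\vartheta}. \tag{2.12}$$

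*Case 1: $\theta\le1/2$.* Then $\vartheta=\theta$. By (2.12), the number of short intervals with increment at least $\varepsilon/2$ is at most $\sum_j(4w_j/\varepsilon)^{1/\theta}\lesssim\varepsilon^{-1/\theta}$. The number of such long intervals is $O(\varepsilon^{-2})$.

By Lemma 2.5, there is $N\lesssim\varepsilon^{-2/\theta}$ with $\|x_n-X(t_n)\|\le\varepsilon/4$ for $n\ge N$. So $x$ has $O(\varepsilon^{-1/\theta})$ jumps of size $\varepsilon$ after $N$. Before $N$, Lemma 2.5 and the Cauchy–Schwarz inequality on dyadic blocks give

$$\sum_{n<N}\|x_{n+1}-x_n\|\lesssim N^{(1-\theta)/2}\lesssim\varepsilon^{1-1/\theta}.$$

This allows $O(\varepsilon^{-1/\theta})$ further jumps. At most one pair of the chain straddles $N$.

*Case 2: $\theta>1/2$.* Then $\vartheta>1/2$, so by (2.12) all the squared increments of $X$ sum to $O(1)$. Consider the pairs $(n,n')$ of the chain with $2^k\le n<2^{k+1}$.

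By Lemma 2.5 and the Cauchy–Schwarz inequality, those with $n'-n\le2^{k/2}$ contribute $O(2^{k(1/2-\vartheta)})$ to $\sum\|x_{n'}-x_n\|^2$. There are at most $2^{k/2}+1$ others, and each satisfies

$$\|x_{n'}-x_n\|^2\le2\|X(t_{n'})-X(t_n)\|^2+O(2^{-k\vartheta}).$$

Summing over $k$ gives $\mathrm{QV}(x)\lesssim1$, and hence $J_\varepsilon(x)\lesssim\varepsilon^{-2}$. □

**Remark 2.1** The proof uses the algorithm only through (2.3), the bound $\|u_n-x_n\|\le\epsilon_n$, and Lemma 2.1. It therefore covers Halpern's iteration $x_{n+1}=(1-\tau_n)Sx_n$ for any averaged map $S:\mathcal H\to\mathcal H$, with $x_1$ and a fixed point in the unit ball. Indeed, such a map has the form $S=I-a(I-(I+B)^{-1})$ with $B$ maximal monotone and $0<a<2$. Take $A=aB$, $\gamma_n=1$, $u_n=x_n$, $v_n=(I+B)^{-1}x_n$ and $g_n=ad_n$. The constant $K$ then depends only on $a$ and $\theta$.

### 2.2 The Armijo step size

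Armijo step sizes need not satisfy the variation bound of Lemma 2.1(i), and this changes the answer. Cominetti et al. (2008) showed that a regularization parameter of unbounded variation can resonate with a planar rotation and prevent a continuous trajectory from converging. We use the same resonance. Here, however, the weights $\tau_n$ are fixed and decreasing, so the line search must be made to produce the resonance itself.

In this subsection $\eta\to0$. Constants do not depend on $n$ or $\eta$, and $o(1)$ is uniform in the indices considered. Let

$$\Omega=\{Y\in\mathbb C:\tfrac18\le|Y|\le2\},$$

$$\Omega_{\rm slow}=\{Y\in\Omega:|\arg Y|\le\tfrac\pi6\},\qquad \Omega_{\rm fast}=\{Y\in\Omega:|\arg Y|\ge\tfrac\pi3\}.$$

**Lemma 2.6** *There is an absolute constant $s\in(0,1)$ with the following property. For each small $\eta$, let $Y_n\in\mathbb C$ and $0\le a_n=O(\eta)$. Suppose that $Y_n\to1$ as $\eta\to0$ for every fixed $n$, and that*

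$$Y_{n+1}-Y_n=\tau_n(1-Y_n)+ia_nY_n+O(\eta^2+n^{-2})\quad\text{whenever }|Y_n|\le2. \tag{2.13}$$

(i) *Then $Y_n=1+o(1)$ for $n\le2\eta^{-7/8}$.*

(ii) *Let $Q\ge1$ be fixed, and let $\bar\eta$ be a fixed positive multiple of $\eta$. Suppose also that, whenever $n\ge\eta^{-7/8}$ and $Y_1,\dots,Y_n\in\Omega$,*

$$a_n\ge\bar\eta/Q,\qquad a_n\ge\bar\eta\ \text{ if }Y_n\in\Omega_{\rm fast},\qquad a_n\le s^2\bar\eta\ \text{ if }Y_n\in\Omega_{\rm slow}. \tag{2.14}$$

*Then $Y_n\in\Omega$ for $n\le\eta^{-3/2}$, and $\{Y_n\}$ has $\gtrsim\eta^{-1/2}$ jumps of size $3/5$ in the range $\eta^{-7/8}\le n\le\eta^{-3/2}$.*

*Proof* For a large fixed $n_0$ and $n_0\le n\le2\eta^{-7/8}$, induction on (2.13) gives $|Y_n-1|\le|Y_{n_0}-1|+O(1/n_0+n\eta)$. Letting $\eta\to0$ and then $n_0\to\infty$ proves (i).

For (ii), fix a $2\pi$-periodic $C^2$ function $\Psi$ with $\Psi'(\varphi)\ge0$ for $\pi/6\le|\varphi|\le\pi$ and $\Psi'(\varphi)=2$ for $\pi/3\le|\varphi|\le\pi$. Let $K_0$ bound $|\Psi|$ and $|\Psi'|$, and put $s=1/(200K_0)$.

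Let $N_1=\lceil1/(s\bar\eta)\rceil$ and $N_2=\lfloor\eta^{-3/2}\rfloor$. By (i), (2.13), (2.14) and induction, for $n\le N_1$ the point $Y_n$ stays in $\Omega_{\rm slow}$ and

$$|Y_n-1|\le2s^2\bar\eta N_1+o(1)\le3s.$$

For $N_1\le n\le N_2$ we have

$$\eta^2+n^{-2}=o(\tau_n),\qquad \tau_n/\bar\eta\le s,\qquad |\tau_{n+1}-\tau_n|/\bar\eta\le s\tau_n.$$

As long as the points stay in $\Omega$, write $Y_n=|Y_n|e^{i\varphi_n}$, where $\varphi_n$ has small increments. Then (2.13) becomes

$$|Y_{n+1}|-|Y_n|=\tau_n\big(\cos\varphi_n-|Y_n|+o(1)\big),\qquad \varphi_{n+1}-\varphi_n=a_n-\tau_n\Big(\frac{\sin\varphi_n}{|Y_n|}+o(1)\Big).$$

The first relation keeps $|Y_n|\le3/2$. For a lower bound, put $W_n=|Y_n|+(\tau_n/\bar\eta)\Psi(\varphi_n)$, which is within $1/200$ of $|Y_n|$. Taylor's formula gives

$$W_{n+1}-W_n\ge\tau_n\big(\cos\varphi_n+\Psi'(\varphi_n)a_n/\bar\eta-|Y_n|-9K_0s-o(1)\big).$$

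By (2.14), the sum of the first two terms in the bracket is at least $1/2$ in $\Omega_{\rm slow}$, in $\Omega_{\rm fast}$, and between them. Thus $W_{n+1}\ge W_n$ whenever $W_n\le0.39$. Since $W_{N_1}>0.9$ and the increments of $W_n$ are $o(1)$, induction gives $W_n\ge0.38$. Hence $1/3\le|Y_n|\le3/2$ up to $N_2$.

Finally,

$$\varphi_{N_2}-\varphi_{N_1}\ge(N_2-N_1)\bar\eta/Q-O(\log N_2)\gtrsim\eta^{-1/2}.$$

The increments of $\varphi_n$ are $o(1)$, so in every full turn $\operatorname{Re}Y_n$ passes from above $0.3$ to below $-0.3$. □

To obtain (2.14), we add a third coordinate of size about $\eta$. Long steps amplify it and short steps damp it. This holds the accepted step near the reciprocal of a coefficient that we prescribe.

**Theorem 2.2** *Fix parameters satisfying (C3), together with $\delta>0$ and $\ell\in(0,1)$. There is $L_0$ such that, for every $m$, some problem with $C=\mathcal H=\mathbb R^3$ satisfies (C1) and (C2) with $L=L_0$, and the iterates of Algorithm A on it have $J_{1/2}(x)\ge m$. The product $\delta L_0$ depends only on $\beta,\mu,\ell,\sigma$.*

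*Proof* **Step 1. Constants.** Put $c_0=\frac\mu2(1+(1-\beta)^2)$ and

$$\Pi(\nu)=1-\sigma\beta\nu(1-\nu),\qquad \Phi(\nu)=\nu(1-\beta+\beta\nu)-\tfrac\mu2\big(1+(1-\beta+\beta\nu)^2\big).$$

Since $\beta<2$, we have $\Pi>1/2$, and $\Phi$ is a strictly convex quadratic. Also, $\Phi\le0$ on $[0,\mu]$ and $\Phi(1)=1-\mu>0$.

Choose $\nu_0>1$ with $\Pi(\nu_0)=5$, and $\nu_1\in(\mu,1)$ with $\Phi(\nu_1)>0$. Define $0<\varrho_1<\varrho_2$ and $\nu_2>1$ by

$$\varrho_1^2\,\Phi(\nu_0/\ell)=c_0/2,\qquad \varrho_2^2\,\Phi(\nu_1)=2c_0,\qquad (\varrho_1/3)^2\,\Phi(\nu_2)=2c_0.$$

With $s$ from Lemma 2.6, set

$$Q=\frac{\nu_2}{\ell\mu s^2},\quad k_0=\frac{\nu_0}\delta,\quad B=(1+\phi)\big(\Pi(Q\nu_0)+1\big),\quad \varrho_3=2B\varrho_2,\quad K_1=2Q\delta\varrho_3.$$

Fix a Lipschitz function $k:\mathbb C\to[k_0,Qk_0]$ that equals $Qk_0$ on $\Omega_{\rm slow}$, and equals $k_0$ on $\Omega_{\rm fast}$ and outside a bounded set. Let $K_2=K_1\operatorname{Lip}(k)$.

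**Step 2. The problem.** Write points of $\mathbb R^3=\mathbb C\times\mathbb R$ as $(Y-1,y)$. Let $[y]$ be the projection of $y$ onto $[-K_1\eta,K_1\eta]$. Define

$$M(Y-1,y)=\big(\omega Y,\ k_0y+(k(Y)-k_0)[y]\big),\qquad \omega=K_2^2\eta^2/k_0-i\eta.$$

For two points $x,x'$ with coordinate differences $\Delta Y$ and $\Delta y$,

$$\langle Mx-Mx',x-x'\rangle\ge\frac{K_2^2\eta^2}{k_0}|\Delta Y|^2-K_2\eta|\Delta Y||\Delta y|+k_0|\Delta y|^2\ge0.$$

So $M$ is monotone, and its only zero is $p=(-1,0)$. For small $\eta$, it is Lipschitz with constant $L_0=2Qk_0$. We start from

$$x_0=x_1=\big(0,\ \eta B^{-\lceil\eta^{-3/4}\rceil}\big).$$

Write $u_n=(Y_n-1,y_n)$. The $Y$-coordinate of $x_{n+1}$ is

$$\tau_n+(1-\tau_n)\big(1-\sigma\beta\lambda_n\omega(1-\lambda_n\omega)\big)Y_n,$$

so (2.13) holds with $a_n=\sigma\beta\lambda_n\eta$. Since $x_1\to0$ and $M0\to0$ as $\eta\to0$, induction gives $u_n\to0$ for every fixed $n$. Hence Lemma 2.6(i) applies.

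**Step 3. One line search.** For $u=(Y-1,y)$ with $Y\ne0$, put $\varrho(u)=k(Y)y/(\eta|Y|)$. Suppose that $Y\in\Omega$ and $0\le\varrho=\varrho(u)\le\varrho_3$.

For a trial step $\lambda\le\delta$, let $\nu=\lambda k(Y)\le Q\nu_0$. By the choice of $K_1$, the cutoff is inactive at $u$ and at $v=u-\lambda Mu$. With $\mathbf e=-iY/|Y|$,

$$\frac{Mu}{\eta|Y|}=(\mathbf e,\varrho)+o(1),\qquad \frac{Mv}{\eta|Y|}=(\mathbf e,(1-\nu)\varrho)+o(1).$$

Here $u-v=\lambda Mu$ and $q-v=\lambda(Mu-\beta Mv)$. After division by $(\lambda\eta|Y|)^2$, the test (2.2) reads

$$\varrho^2\,\Phi(\nu)\le c_0+o(1).$$

The first trial has $\nu\ge\nu_0$. For small $\eta$, the accepted value of $\nu$ therefore satisfies:

- (a) $\nu\ge\ell\mu$, since every trial with $\nu\le\mu$ passes;
- (b) $\nu\ge\nu_0$ if $\varrho\le\varrho_1$, since then every trial with $\nu\le\nu_0/\ell$ passes;
- (c) $\nu\le\nu_1$ if $\varrho\ge\varrho_2$;
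- (d) $\nu\le\nu_2$ if $\varrho\ge\varrho_1/3$.

When $u=u_n$, the last coordinate of $x_{n+1}$ is

$$\bar y_{n+1}=(1-\tau_n)\big(\Pi(\nu)+O(\eta)\big)y_n. \tag{2.15}$$

**Step 4. An invariant interval.** At the start, $y_1=\bar y_1>0$. Suppose that $n\le\eta^{-7/8}$, $0<\bar y_n\le y_n$ and $\varrho(u_n)\le\varrho_1$. By (b), (2.15) and $\tau_n\le1/2$, we have $\bar y_{n+1}\ge2y_n$. The inertial step then gives $\bar y_{n+1}\le y_{n+1}\le(1+\phi)\bar y_{n+1}$. Consequently $2\le y_{n+1}/y_n\le B$.

Since $Y_n=1+o(1)$ in this range, the first index $n^*$ with $\varrho(u_{n^*})>\varrho_1$ satisfies $n^*\asymp\eta^{-3/4}$ and $\varrho(u_{n^*})\le\varrho_3$.

For $n\ge n^*$ we have $\tau_n=o(1)$ and $\epsilon_n=o(\eta)$. If $Y_n\in\Omega$ and $\varrho(u_n)\in[\varrho_1/3,\varrho_3]$, then (2.13) and (2.15) give

$$\varrho(u_{n+1})=\Pi(\nu)\varrho(u_n)+o(1).$$

The factor $\Pi(\nu)$ always lies in $(1/2,B]$. It is at least $5$ if $\varrho(u_n)\le\varrho_1$, by (b). It is at most a constant smaller than $1$ if $\varrho(u_n)\ge\varrho_2$, by (a) and (c). Hence $\varrho(u_n)$ remains in $[\varrho_1/3,\varrho_3]$ for as long as $Y_n$ remains in $\Omega$.

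By (a) and (d), throughout this time

$$\ell\mu\le\lambda_nk(Y_n)\le\nu_2.$$

This gives (2.14) with $\bar\eta=\sigma\beta\ell\mu\eta/k_0$. Lemma 2.6(ii), together with $\|u_n-x_n\|=o(1)$ for $n\ge\eta^{-7/8}$, now yields $J_{1/2}(x)\gtrsim\eta^{-1/2}$. □

**Remark 2.2** Two restrictions in these theorems cannot be removed.

1. Theorem 2.2 needs a lower bound on $L$. If $\delta L\le\mu$, the search never backtracks. Algorithm A is then Algorithm S with $\lambda_1=\delta$ and $\xi_n=0$.
2. Theorem 2.1 does not extend to pseudomonotone operators. Take $k$ as above with $Q=\lambda^*/(s^2\lambda_1)$, and let $M(Y-1)=-i\eta Y/k(Y)$ on $C=\mathbb C$, with $x_0=x_1=0$. This is a monotone operator times a positive function, so it is pseudomonotone. Its Lipschitz constant is $O(\eta)$, so $\lambda_1\le\lambda_n\le\lambda^*$ for small $\eta$. Lemma 2.6 applies with $a_n=\sigma\beta\lambda_n\eta/k(Y_n)$ and $\bar\eta=\sigma\beta\lambda_1\eta/k_0$, and $J_{1/2}$ is unbounded.

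## 3 Examples

This section shows that Theorem 2.1 is sharp, already for affine problems. Fix $L>0$ and parameters for Algorithm S that satisfy (C3). Let $C=\mathbb R^m$, $x_0=x_1=0$, and $Mx=\eta B(x-p)$, where $B$ is an invertible monotone matrix and $\|p\|=1$. Conditions (C1) and (C2) hold for small $\eta$.

**Lemma 3.1** *Let $\hat\eta=\sigma\beta\lambda^*\eta$. As $\eta\to0$, uniformly for $t$ in bounded subsets of $[0,\infty)$,*

$$x_{\lceil t/\hat\eta\rceil}\to\bar X(t):=p-\theta\int_0^1r^{\theta-1}e^{-t(1-r)B}p\,dr.$$

*Proof* For small $\eta$, the quotient in (2.1) exceeds $\lambda^*$. Hence $\lambda_n=\lambda_1+\sum_{i<n}\xi_i$, which tends to $\lambda^*$. The iterates are bounded uniformly in $\eta$ by Lemma 2.1, and

$$x_{n+1}-x_n=-\tau_nx_n-\sigma\beta\lambda_n\eta B(x_n-p)+O(\eta^2+n^{-2}).$$

The polygons with vertices $(n\hat\eta,x_n)$ are thus uniformly Lipschitz on compact subsets of $(0,\infty)$. Every subsequential limit is a bounded solution of $\bar X'=-(\theta/t)\bar X-B(\bar X-p)$.

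The stated function is such a solution. It is the only one, because two solutions differ by $t^{-\theta}e^{-tB}y$, which is unbounded at $0$ unless $y=0$. Finally, $\|x_n\|\le o(1)+O(n\eta)$ by the argument of Lemma 2.6(i), which gives uniformity near $t=0$. □

**Example 3.1** (Separated scales) The function $f(t)=1-\theta\int_0^1r^{\theta-1}e^{-t(1-r)}dr$ increases strictly from $0$ to $1$. Choose $b>1$ with $f(b)-f(1/b)>1/2$. Let

$$B=\operatorname{diag}(b^{-2},b^{-4},\dots,b^{-2m}),\qquad p=m^{-1/2}(1,\dots,1).$$

The $l$th coordinate of $\bar X(t)$ is $m^{-1/2}f(tb^{-2l})$. It grows by more than $1/(2\sqrt m)$ on $[b^{2l-1},b^{2l+1}]$. Given $\varepsilon\le1/2$, take $m=\lfloor1/(4\varepsilon^2)\rfloor$. By Lemma 3.1, $J_\varepsilon(x)\ge m$ for small $\eta$.

**Example 3.2** (A slow rotation) Let $\theta\le1/2$, $\mathbb R^2=\mathbb C$, $B=i$ and $p=1$. Then

$$\bar X(t)=1-\theta t^{-\theta}e^{-it}\int_0^ts^{\theta-1}e^{is}ds.$$

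The integral has positive imaginary part for $t>0$, so $\bar X$ never equals $p$. As $t\to\infty$, the integral tends to $\Gamma(\theta)e^{i\pi\theta/2}$. Hence

$$|\bar X((l+1)\pi)-\bar X(l\pi)|\sim2\Gamma(1+\theta)(l\pi)^{-\theta}\qquad(l\to\infty).$$

For small $\varepsilon$, at least a constant times $\varepsilon^{-1/\theta}$ of these increments exceed $\varepsilon$. Their squares are not summable. By Lemma 3.1, the iterates reproduce any finite number of them to any accuracy when $\eta$ is small.

These examples and Theorem 2.1 together prove the following result.

**Theorem 3.1** *Fix $L>0$ and parameters for Algorithm S that satisfy (C3). Take suprema over all Hilbert spaces, problems and starting points satisfying (C1) and (C2). Then*

$$\sup J_\varepsilon(x)\asymp\varepsilon^{-\max\{2,1/\theta\}}\qquad(\varepsilon\to0),$$

*and $\sup\mathrm{QV}(x)<\infty$ if and only if $\theta>1/2$.*

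**Remark 3.1** The exponent does not depend on the step size ratio $\beta$ or on the inertial parameters. It equals $2$ for the weights $1/(n+1)$ of the first three experiments of Tan et al. (2021). It equals $10^4$ for the weights $10^{-4}/(n+1)$ of their optimal control experiment.

## 4 Conclusions

For monotone Lipschitz problems and parameters satisfying (C3), the convergence theorems for the two self-adaptive algorithms of Tan et al. (2021) can be strengthened to a dimension-free jump bound of optimal order $\varepsilon^{-\max\{2,1/\theta\}}$. The theorems for their two Armijo algorithms admit no uniform jump bound once $L$ is large enough. We have not optimized the dependence of the constants on $L$, and we have not treated anchoring weights other than $\theta/(n+1)$.
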